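# Pareto Pruning with Three Objectives: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Preliminaries · 3 Algorithmic Analysis · 4 Discussion · A Proofs for the Algorithmic Analysis

## Abstract

Pareto pruning asks for a given number of Pareto optimal solutions that summarize a Pareto front as well as possible under some quality measure. Boehmer and Wittmann showed that, with distances based on the Manhattan norm, this task is NP-hard for three objectives under uniformity, coverage, and directed coverage. Their proofs route a formula through the plane using three families of gadgets. We give a short, self-contained proof of all three results, assuming only the NP-hardness of 3SAT. It needs no planar drawing, crossing gadgets, or parity corrections. A fixed-point argument turns the formula into inequalities between neighboring cells of a rectangular table, and one explicit linear map turns these inequalities into distances. A second linear map yields their hardness result for Discrete $k$-Center in the Manhattan plane. As a by-product, we obtain hardness for every fixed number $d\ge 3$ of ordinal objectives, provided that the rankings may include Pareto dominated alternatives.

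## 1 Introduction

An optimization problem with several objectives often has far more Pareto optimal solutions than a decision maker can inspect. The *Pareto pruning* problem therefore asks for a shortlist of $k$ of them. A shortlist can be judged by how far apart its members are (*uniformity*), by how close it comes to every solution (*coverage*), or by how much is lost when a solution is replaced by a shortlisted one (*directed coverage*) [Sayın, 2000, Boehmer and Wittmann, 2025].

For two objectives, all three measures can be optimized in polynomial time [Vaz et al., 2015, Boehmer and Wittmann, 2025]. The central complexity result of Boehmer and Wittmann [2025, Theorems 8 and 9] is that a third objective makes all three problems NP-hard.

Their proof follows Megiddo and Supowit [1984]. Variables become closed circuits of points that meet in clause gadgets. Junction gadgets let circuits cross, and creases bring them into the right phase. This is carried out for coverage and then redone on the triangular grid for directed coverage. For uniformity, they modify a third family of gadgets, due to Wang and Kuo [1988]. Much of the work thus goes into laying out a formula in the plane. We show that this layout can be avoided.

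### 1.1 Our Contributions

In Section 3, we derive the hardness of all three problems in three steps.

1. **From formulas to tables.** We reduce 3SAT to Grid Tiling with $\le$, with at most six tiles per cell. One rule describes every cell, and correctness follows because a nondecreasing map from $\{1,\dots,n\}$ to itself has a fixed point.
2. **From tables to points.** We give a linear map into the plane $x_1+x_2+x_3=0$ under which the distance between neighboring cells tests exactly one inequality.
3. **From points to slates.** Uniformity follows at once. Coverage needs a few checkpoints between neighboring cells and one counting argument. Directed coverage needs nothing further, since on this plane it equals half of coverage.

The tiling problem and its use in geometry are known, and Section 3.1 says which ideas we borrow. Our contribution lies in the fixed-point reduction, the explicit coordinates that serve all three measures, and the counting argument. Together they make the whole path from 3SAT short enough to check without figures. It is given in Appendices A.1 and A.2.

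We add two results that are not needed for this proof. We recover the hardness of Discrete $k$-Center in the Manhattan plane (Theorem 1). We also prove hardness for any fixed number $d\ge3$ of ordinal objectives when dominated alternatives may be ranked (Proposition 4), a case that Boehmer and Wittmann leave open.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_1=(1,0)$, and $e_2=(0,1)$. For $x\in\mathbb R^d$, let
$$\|x\|=\sum_i|x_i| \qquad\text{and}\qquad \|x\|_+=\sum_i\max(x_i,0).$$
A point $y$ *dominates* $x$ if $y\ne x$ and $y_i\ge x_i$ for all $i$.

An instance of Pareto pruning with $d$ objectives consists of an integer $k$ and a finite set $A\subseteq\mathbb R^d$ of *alternatives*, none of which dominates another. A *slate* is a set $S\subseteq A$ of size $k$. Its uniformity, coverage, and directed coverage are
$$I_U(S)=\min_{s\ne s'\in S}\|s-s'\|,\qquad I_C(S,A)=\max_{a\in A}\min_{s\in S}\|a-s\|,\qquad I_{DC}(S,A)=\max_{a\in A}\min_{s\in S}\|a-s\|_+ .$$
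Uniformity Pareto Pruning maximizes $I_U$. Coverage and Directed Coverage Pareto Pruning minimize $I_C$ and $I_{DC}$, respectively. For arbitrary finite point sets $A$, the first two problems are known as $p$-Dispersion and Discrete $k$-Center.

Our intermediate problem is a rectangular version of a problem of Marx and Sidiropoulos [2014], restricted to small numbers.

**Grid Tiling with $\le$.** We are given a table $G=[n]\times[m]$ and, for each *cell* $z\in G$, a nonempty set of *tiles* $T_z\subseteq\{0,1,2,3\}^2$. A *solution* chooses a tile $\tau(z)\in T_z$ for every cell such that
$$\tau(z)_r\le\tau(z+e_r)_r\qquad\text{whenever } r\in\{1,2\}\text{ and } z,\,z+e_r\in G. \tag{1}$$
The question is whether a solution exists.

## 3 Algorithmic Analysis

We first place our approach in the geometric literature (Section 3.1), and then turn to cardinal (Section 3.2) and ordinal (Section 3.3) objectives. Full proofs appear in Appendix A.

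### 3.1 Connections to Computational Geometry

Besides the gadget constructions described in the introduction, two lines of work are close to ours.

The first concerns grid graphs. Dominating Set is NP-hard on induced subgraphs of the square grid [Clark et al., 1990] and of the triangular grid [de Berg et al., 2019]. Independent Set is NP-hard on the latter as well [Bringmann et al., 2017]. Theorems 1 to 3 below can be deduced quickly from these results by viewing the triangular grid as the integer points of a plane with constant coordinate sum. The layout work then sits inside the cited results. For instance, Bringmann et al. start from hardness on planar graphs of maximum degree three, invoke a grid drawing algorithm, and reroute the drawing to make it induced and to correct path parities. Our proof uses none of these steps.

The second line concerns parameterized lower bounds, and we borrow three ideas from it.

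- Marx and Sidiropoulos [2014] represent tiles by slightly displaced balls to prove hardness of packing (see also Cygan et al. [2015, Chapter 14]). Our treatment of uniformity is this argument in a different norm.
- Generalizing a construction of Marx [2006], de Berg et al. [2019] show that translates of any simple polygon can realize a "square-like" intersection pattern. Lemma 6 is an explicit instance of this pattern.
- Chitnis and Saurabh [2022] test inequalities for Euclidean Discrete $k$-Center by placing points between neighboring cells, and remark that their construction also works for $\ell_\infty$. Our checkpoints follow their idea. They force one center per cell with a separate family of border points, whereas we use the last checkpoint in each group and count.

We prove everything that we use. In the plane, our approach gives the following result, whose first part is Theorem 6 of Boehmer and Wittmann [2025].

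**Theorem 1.** *Discrete $k$-Center and $p$-Dispersion are NP-hard for point sets in $\mathbb Z^2$ under the Manhattan distance.*

### 3.2 Cardinal Objectives

We encode a formula in a table whose rows are literals and whose columns are constraints. A tile stores a pointer to one of the literals of its column and a truth value for the literal of its row. Condition (1) does not keep the pointer constant along a column, but it does keep it monotone. This is enough, because a monotone pointer must point at its own row somewhere. In that cell, we check the truth value.

We then represent each cell by a small cluster of points, one for each tile. Moving a point within its cluster changes its distances to the neighboring clusters in the two directions of the table independently. Rows and columns therefore cross without any gadget.

**Theorem 2.** *With three objectives, Uniformity Pareto Pruning and Coverage Pareto Pruning are NP-hard. This holds for integral alternatives with coordinate sum zero and polynomially bounded coordinates.*

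Boehmer and Wittmann use the plane of coordinate sum zero for directed coverage, and a different plane for the other two measures. As our coverage instances already lie in the former, the third result is immediate.

**Theorem 3.** *With three objectives, Directed Coverage Pareto Pruning is NP-hard, under the same restrictions on the alternatives.*

### 3.3 Ordinal Objectives

In the ordinal model of Boehmer and Wittmann [2025], each objective is a bijection $f_r\colon X\to[|X|]$ on an underlying set $X$. The set $A$ consists of the undominated vectors among the $(f_1(x),\dots,f_d(x))$ with $x\in X$. They prove hardness for an unbounded number of objectives by breaking ties and filling unused ranks with dominated dummy alternatives. If each objective receives its own dummies, the same two ideas work with a fixed number of objectives.

**Proposition 4.** *For every fixed $d\ge3$, all three pruning problems are NP-hard with $d$ ordinal objectives, where the ranked set $X$ may contain dominated alternatives.*

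## 4 Discussion

The hardness of all three pruning problems with three objectives follows from one tiling reduction and one distance formula. The geometry enters only through Lemma 6 and the zero coordinate sum, so other distances can be treated by checking the same properties.

We have chosen constants for ease of verification. Our distance threshold is $600$, whereas the gadget constructions achieve single-digit thresholds and are better suited to inapproximability bounds. Moreover, Proposition 4 does not cover ordinal instances in which every ranked alternative is Pareto optimal. It would be interesting to settle this case for a fixed number of objectives.

## A Proofs for the Algorithmic Analysis

### A.1 Grid Tiling

The next proof begins with the standard separation of a formula into positive and negative constraints, as in monotone satisfiability [Gold, 1978]. It ends with the simplest case of the Knaster–Tarski theorem [Tarski, 1955], whose one-line proof we include.

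**Lemma 5.** *Grid Tiling with $\le$ is NP-hard.*

*Proof.* Consider a 3SAT formula with $h\ge1$ clauses. Identify the literals, two per variable, with the numbers $1,\dots,n$. We form triples of literals $c_1,\dots,c_m$, each with a *target* $\sigma_j\in\{0,1\}$. The first $h$ triples are the clauses and have target $1$. They are followed by one triple $(v,v,\neg v)$ with target $0$ for each variable $v$. Sort each triple so that $c_j(1)\le c_j(2)\le c_j(3)$.

Call a labeling $\beta\colon[n]\to\{0,1\}$ *good* if every triple $c_j$ contains a literal labeled $\sigma_j$. This says that the literals labeled $1$ meet every clause and include no complementary pair. Hence a good labeling exists if and only if the formula is satisfiable.

For $(i,j)\in[n]\times[m]$, define
$$T_{(i,j)}=\bigl\{(a,b)\in[3]\times\{0,1\}\ :\ c_j(a)\ne i\ \text{ or }\ b=\sigma_j\bigr\}.$$
This set contains $(1,\sigma_j)$ and is thus nonempty. For chosen tiles $(a_{ij},b_{ij})$, condition (1) says that $a_{ij}$ is nondecreasing in $i$ and that $b_{ij}$ is nondecreasing in $j$.

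For the forward direction, let $\beta$ be good. For each $j$, choose $a_j$ with $\beta(c_j(a_j))=\sigma_j$. Then $(a_j,\beta(i))\in T_{(i,j)}$, and these tiles satisfy (1) with equality.

For the backward direction, let $(a_{ij},b_{ij})$ be a solution. We show that $\beta(i):=b_{ih}$ is good. Fix $j$. The map
$$g\colon[n]\to[n],\qquad g(i)=c_j(a_{ij}),$$
is nondecreasing. Let $i$ be the largest index with $g(i)\ge i$, which exists because $g(1)\ge1$. Then $g(g(i))\ge g(i)$, so maximality gives $g(i)=i$. Thus the literal $i$ occurs in $c_j$, and the definition of $T_{(i,j)}$ forces $b_{ij}=\sigma_j$. If $j\le h$, then $\beta(i)\ge b_{ij}=1$. If $j>h$, then $\beta(i)\le b_{ij}=0$. In both cases $\beta(i)=\sigma_j$. ∎

### A.2 Hardness for Three Objectives

Define the linear maps
$$P(i,j)=(3i-j,\ 3j-i,\ -2i-2j),\qquad Q(a,b)=(a,\ b,\ -a-b).$$
For a *site* $z\in\mathbb Z^2$ and an *offset* $x\in\{-7,\dots,7\}^2$, let
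$$\varphi(z,x)=100\,P(z)+Q(x).$$
All these points have coordinate sum zero, so none of them dominates another.

**Lemma 6.** *The map $\varphi$ is injective, and the distance $\delta=\|\varphi(z',x')-\varphi(z,x)\|$ satisfies*

1. *$\delta<600$ if $z'=z$,*
2. *$\delta=600+2(x'_r-x_r)$ if $z'=z+e_r$,*
3. *$\delta>600$ if $\|z'-z\|\ge2$.*

*Proof.* Write $(i,j)=z'-z$ and $(a,b)=x'-x$, so that $\delta=\|100P(i,j)+Q(a,b)\|$. As $|a|,|b|\le14$, we have $\|Q(a,b)\|\le56$. This proves the first claim.

For $(i,j)=e_1$, we get
$$\delta=|300+a|+|-100+b|+|-200-a-b|=(300+a)+(100-b)+(200+a+b)=600+2a.$$
The case $(i,j)=e_2$ is symmetric.

For the third claim, the triangle inequality shows that $|3i-j|+|3j-i|$ is at least $4|i-j|$ and at least $2|i+j|$. Therefore
$$\|P(i,j)\|\ge4\max(|i-j|,|i+j|)=4(|i|+|j|)\ge8,$$
and $\delta\ge800-56$.

Finally, $\delta>0$ in the second and third cases, and $Q$ is injective. Hence so is $\varphi$. ∎

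**Theorem 2 (restated).** *With three objectives, Uniformity Pareto Pruning and Coverage Pareto Pruning are NP-hard. This holds for integral alternatives with coordinate sum zero and polynomially bounded coordinates.*

*Proof.* Take an instance $(T_z)_{z\in G}$ from Lemma 5 and set $k=|G|$. Both constructions below consist of $O(nm)$ points in the image of $\varphi$, with coordinates of absolute value $O(n+m)$.

**Uniformity.** Let
$$A_U=\{\varphi(z,x): z\in G,\ x\in T_z\}.$$
By Lemma 6, a slate $S$ with $I_U(S)\ge600$ contains at most one point per cell, and hence exactly one. Now consider any slate of this form, $S=\{\varphi(z,\tau(z)):z\in G\}$. Points of non-neighboring cells are more than $600$ apart. The points of $z$ and $z+e_r$ are at least $600$ apart exactly when $\tau(z)_r\le\tau(z+e_r)_r$. So a slate with $I_U(S)\ge600$ exists if and only if the tiling instance has a solution.

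**Coverage.** We double the sites to make room between the cells. Write $q(z,r,t)=\varphi(2z+e_r,\,-te_r)$. The set $A_C$ contains

- the *candidates* $\varphi(2z,-2x)$ of each cell $z\in G$, one for each tile $x\in T_z$;
- the *checkpoints* $q(z,r,t)$ with $t\in\{1,3,5\}$, whenever $z,z+e_r\in G$;
- the checkpoints $q(z,r,7)$ for all $z\in G$ and $r\in\{1,2\}$, which we call *guards*.

Say that two points *cover* each other if their distance is at most $600$. By Lemma 6, points at the same site cover each other, and points at different sites can do so only if the sites are neighbors in $\mathbb Z^2$. Candidate sites have two even coordinates, and checkpoint sites have exactly one odd coordinate. So the only possible occupied neighbors of the site $2z+e_r$ are $2z$ and $2(z+e_r)$, and no two candidate sites are neighbors. By the second part of Lemma 6, covering between different sites is therefore fully described by two rules:
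$$
\begin{aligned}
&\text{the candidate for } x\in T_z \text{ covers } q(z,r,t) &&\iff\quad t\ge2x_r,\\
&\text{the candidate for } y\in T_{z+e_r} \text{ covers } q(z,r,t) &&\iff\quad t\le2y_r.
\end{aligned}\tag{2}
$$

Since tile entries are at most $3$, a candidate of cell $z$ covers exactly two guards, namely $q(z,1,7)$ and $q(z,2,7)$. A checkpoint covers only the guard at its own site. There are $2k$ guards. Hence $k$ points can cover all of them only if they are candidates of $k$ different cells.

Now consider any slate with one candidate per cell, and let $\tau(z)$ be the corresponding tiles. This slate covers all candidates and all guards. By (2), it misses one of the remaining checkpoints $q(z,r,t)$ exactly when
$$2\,\tau(z+e_r)_r<t<2\,\tau(z)_r .$$
Such a $t\in\{1,3,5\}$ exists exactly when $\tau(z)_r>\tau(z+e_r)_r$, that is, when (1) is violated. So a slate with $I_C(S,A_C)\le600$ exists if and only if the tiling instance has a solution. ∎

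**Theorem 3 (restated).** *With three objectives, Directed Coverage Pareto Pruning is NP-hard, under the same restrictions on the alternatives.*

*Proof.* If the coordinates of $x$ sum to zero, then its positive and negative coordinates contribute equally to $\|x\|$, so $\|x\|_+=\|x\|/2$. Hence $I_{DC}(S,A_C)=I_C(S,A_C)/2$ for every slate $S$, and the coverage reduction applies with threshold $300$. ∎

Appending zero coordinates extends both theorems to every fixed number $d\ge3$ of objectives.

### A.3 Hardness in the Manhattan Plane

**Theorem 1 (restated).** *Discrete $k$-Center and $p$-Dispersion are NP-hard for point sets in $\mathbb Z^2$ under the Manhattan distance.*

*Proof.* Dominance plays no role in these problems, and the proof of Theorem 2 uses distances only through Lemma 6. It thus suffices to verify that lemma for
$$P(i,j)=(4i-2j,\ 2i+4j),\qquad Q(a,b)=(a-b,\ a+b).$$
Again $Q$ is injective and $\|Q(a,b)\|\le56$. For $(i,j)=e_1$ and $(i,j)=e_2$, the distances are
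$$|400+a-b|+|200+a+b|=600+2a\qquad\text{and}\qquad|-200+a-b|+|400+a+b|=600+2b .$$
If $|i|+|j|\ge2$, then $P(i,j)$ has Euclidean length $\sqrt{20(i^2+j^2)}\ge\sqrt{40}>6$. Its Manhattan norm is an integer that is at least as large, so $\delta\ge700-56>600$. ∎

### A.4 Ordinal Objectives

**Proposition 4 (restated).** *For every fixed $d\ge3$, all three pruning problems are NP-hard with $d$ ordinal objectives, where the ranked set $X$ may contain dominated alternatives.*

*Proof.* Let $A=\{a^1,\dots,a^N\}$ be an instance from Theorem 2 or 3, padded with zeros to $d$ coordinates. We keep $k$ unchanged.

We first remove ties. Let $w=(1,1,-2,1,\dots,1)\in\mathbb Z^d$ and $L=2N\|w\|$, and set
$$B=\{La^t+tw:t\in[N]\}.$$
For $t\ne t'$ and every coordinate $r$, we have $0<|(t-t')w_r|<L$. So any two points of $B$ differ in every coordinate. Their first three coordinates still sum to zero, so neither dominates the other.

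Every Manhattan or directed distance in $B$ differs by less than $L/2$ from $L$ times the corresponding distance in $A$. The same then holds for the value of any slate under each of the three measures. As these values are integers in $A$, an optimal slate of $B$ corresponds to an optimal slate of $A$.

Next we fill the gaps. For each $r\in[d]$, let $D_r$ contain one dummy for each integer that lies between the smallest and the largest $r$-th coordinate in $B$ but is not attained. The set $X=B\cup D_1\cup\dots\cup D_d$ has polynomial size. Objective $r$ gives its lowest ranks to the dummies outside $D_r$, in any order. Above them it ranks $B\cup D_r$ increasingly, using the $r$-th coordinate for a point of $B$ and the associated integer for a dummy. These numbers are consecutive, so $f_r(b)-b_r$ is the same for all $b\in B$.

A dummy in $D_r$ lies below all of $B$ in every objective other than $r$. It therefore dominates no point of $B$, and it is dominated by the point of $B$ with the largest $r$-th coordinate. Hence the Pareto optimal vectors form a translate of $B$, and translation changes none of the three measures. ∎
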